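# Secure Joint Communication and Sensing: Exact Regions for Ordered Noisy Echoes and a Class of Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends a partly confidential message over a finite-alphabet broadcast channel with i.i.d. states and estimates the states from an echo. Günlü, Bloch, Schaefer, and Yener found the secrecy-distortion region when the echo is a noiseless copy of both outputs and the channel is physically degraded in one of the two directions. We prove an inner bound and two outer bounds that hold for every such channel and every memoryless echo. They give the exact single-letter region under strong secrecy in four cases:

1. ordered channels with ordered noisy echoes, a class that contains all of their exact results;
2. an eavesdropper that observes the input, with an arbitrary echo;
3. channels that are comparable in the less-noisy order when the input and echo are taken together as the input;
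4. layered fading with perfect output feedback, fading levels known to both receivers, and a monotonicity condition on their law.

The monotonicity condition is not needed when there is no sensing constraint. In case 4, the earlier inner and outer bounds can both be strictly loose.

## I. Introduction

In joint communication and sensing (JCAS), one waveform carries data and probes the environment. Kobayashi, Caire, and Kramer [1] found the resulting trade-off between rate and distortion. A probed target may also listen to the data, and Günlü, Bloch, Schaefer, and Yener [2], [3] added this secrecy requirement. The echo then has a second use, since it can supply a secret key.

The exact regions in [2], [3] need two assumptions. The echo must reproduce both channel outputs without noise, and the channel must be physically degraded or reversely physically degraded. Similar assumptions underlie the capacity results of Ahlswede and Cai [4]. A recent survey [5] lists generalized feedback as an open direction.

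Without sensing, the closest work is that of Bassi, Piantanida, and Shamai [6]. They give an achievable secrecy rate for arbitrary feedback. Their converse covers sources that are independent of the channel, a setting also studied in [7], [8]. For non-degraded channels, Czap, Prabhakaran, Fragouli, and Diggavi [9] found the secrecy capacity of the erasure channel with public acknowledgments.

Our main result, Theorem 1, replaces the four theorems of [2] by one formula that remains exact when the echo is noisy but *ordered*. This includes any noisy echo from the legitimate receiver, any noisy echo from the target, and echoes whose origin is selected by the input. Theorem 2 allows every echo when the eavesdropper observes the input. Theorem 3 treats less-noisy channels and decides, for every channel and echo, whether a positive secrecy rate is possible. Theorem 4 treats layered fading in which either receiver may be the stronger one at a given time. We do not solve the general problem. In particular, degraded channels with simultaneous noisy echoes from both receivers are not settled in general.

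Several tools are borrowed. The achievability proof uses output statistics of random binning [10], two-layer key agreement [11], and hash-and-forward relaying [12]. Its layers resemble those in [6]. Unlike in [6], part of the reconciliation data also serves as wiretap randomization, an effect known for independent sources [7], [8], and one description of the echo helps to decode the codeword. The first converse combines the identity of Csiszár and Körner [13] with a rate accounting like that for strictly causal state communication [14]. The second is a dependence-balance argument in the spirit of [15], [16], and extends the key balance of [9] beyond erasure channels.

## II. Problem Definition

We use the generalized-feedback model of [2]. All alphabets are finite and logarithms are binary. The states $(S_1,S_2)$ are i.i.d., and the memoryless channel is $P_{Y_1Y_2Z|S_1S_2X}$, where $Z$ is the echo. Write
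$$B=(Y_1,S_1),\qquad E=(Y_2,S_2)$$
for the observations of the legitimate receiver and of the eavesdropper (Eve).

The message $M=(M_1,M_2)$ is uniform on $\mathcal M_1\times\mathcal M_2$. The encoder may randomize privately, as it does in the achievability proofs of [2], [3]. It draws $X_i$ from a kernel $P(x_i|m,x^{i-1},z^{i-1})$. The decoder forms $\widehat M$ from $B^n$, and the transmitter forms $\widehat S_j^n$ from $(X^n,Z^n)$.

**Definition 1.** A tuple $(R_1,R_2,D_1,D_2)$ with $R_1,R_2\ge0$ is *achievable* if for every $\delta>0$ some code satisfies, for $j=1,2$,
$$\tfrac1n\log|\mathcal M_j|\ge R_j-\delta,\qquad \Pr[\widehat M\ne M]\le\delta,\qquad I(M_2;E^n)\le\delta,$$
$$\tfrac1n\textstyle\sum_i\mathbb E\,d_j(S_{j,i},\widehat S_{j,i})\le D_j+\delta,$$
where $d_1,d_2$ are bounded. The closure of the set of achievable tuples is $\mathcal R$.

Let
$$d_j^*(x)=\sum_zP(z|x)\min_{\hat s}\mathbb E[d_j(S_j,\hat s)\mid X=x,Z=z].$$
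Every region below includes the constraints
$$D_j\ge\mathbb E\,d_j^*(X),\qquad j=1,2.\tag{1}$$

Every code induces the law
$$P(m)\prod_{i=1}^nP(x_i|m,x^{i-1},z^{i-1})\,P(z_i|x_i)\,P(b_i,e_i|x_i,z_i).\tag{2}$$
Thus, given $(M,X^n,Z^n)$, the pairs $(B_i,E_i)$ are independent with laws $P(\cdot,\cdot|X_i,Z_i)$.

## III. Bounds and Exact Regions with Partial Secrecy

The following three propositions hold for every channel and echo. They are proved in Section VI.

**Proposition 1 (Inner Bound).** Consider a law $P_{UVX}P_{BEZ|X}P_{TW|UVXZ}$ such that
$$I(T;V,X,Z|U,B)\le I(U;B).\tag{3}$$
Then $\mathcal R$ contains all tuples that satisfy (1) and
$$R_1+R_2\le I(U,V;B)-I(T,W;X,Z|U,V,B),\tag{4}$$
$$R_2\le I(V,W;B|U,T)-I(V,W;E|U,T).\tag{5}$$

Here $U,V$ are codeword layers and $T,W$ describe the echo. The layers $U,T$ are conceded to Eve. Condition (3) says that the conceded description fits into the conceded codeword layer.

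**Proposition 2 (Echo-Cost Outer Bound).** Every tuple in $\mathcal R$ satisfies (1) and
$$R_1+R_2\le I(X;B)-I(T,W;Z|X,B),\tag{6}$$
$$R_2\le I(W;B|T)-I(W;E|T)\tag{7}$$
for some law $P_XP_{BEZ|X}P_{TW|XZ}$ with $|\mathcal T|,|\mathcal W|\le|\mathcal X||\mathcal Z|+1$.

**Proposition 3 (Balance Outer Bound).** Every tuple in $\mathcal R$ satisfies (1) and
$$R_1+R_2\le I(U,V;B),\qquad R_2\le I(X,Z;B|E,U)\tag{8}$$
for some law $P_{UVX}P_{BEZ|X}$ with $|\mathcal U|,|\mathcal V|\le|\mathcal X|+2$ and
$$I(V;E|B,U)\le I(U;B).\tag{9}$$

We now define the class covered by the main theorem.

**Definition 2.** The *channel is ordered* if there is a function $U=u(X)$ such that, for every $P_X$,
$$I(U;B|E)=0\quad\text{and}\quad I(X;E|U,B)=0.\tag{10}$$
The *echo is ordered* if there is a variable $G$ that is a function of $(X,Z)$ and also a function of $(X,B)$, such that, conditioned on each possible value of $(X,G)$, at least one of
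$$Z-B-E,\qquad Z-E-B$$
is a Markov chain.

Physically degraded channels ($X-B-E$) are ordered with constant $U$. Reversely physically degraded channels ($X-E-B$) are ordered with $U=X$. The channel is also ordered if the input contains a beam index that Eve observes, and each beam is physically degraded in its own direction. In that case let $u(x)$ be the beam index on beams that favor the legitimate receiver, and $u(x)=x$ on the others.

Each of the following echoes is ordered.

- Any noisy function of $(X,Y_1,S_1)$, or any noisy function of $(X,Y_2,S_2)$. Take $G$ constant.
- An echo of the first kind for some inputs and of the second kind for the others. Again take $G$ constant.
- $Y_1$ together with any noisy function of $(X,Y_2,S_2)$. Take $G=Y_1$. This includes perfect output feedback.

**Theorem 1 (Ordered Channels and Echoes).** If the channel and the echo are ordered, then $\mathcal R$ is the union over $P_XP_{W|XZ}$ of the tuples that satisfy (1) and
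$$R_1+R_2\le I(X;B)-I(W;Z|X,B),\tag{11}$$
$$R_2\le I(X,W;B|E).\tag{12}$$
It suffices to take $|\mathcal W|\le|\mathcal X||\mathcal Z|+1$.

*Proof.* The right side of (7) is at most $I(W;B|T,E)\le I(X,T,W;B|E)$. Renaming $(T,W)$ as $W$ gives the converse. The support lemma [17, Lemma 15.4], applied so as to preserve $P_{XZ}$, $H(Z|X,B,W)$, and $H(B|X,E,W)$, gives the cardinality bound.

For achievability, fix $P_XP_{W|XZ}$. Let $\mathcal G$ be the set of values of $(X,G)$ for which $Z-B-E$ holds. Put $W'=(G,W)$ on $\mathcal G$ and $W'=(G,\bot)$ elsewhere. Since $G$ is a function of $(X,B)$,
$$I(W';Z|X,B)\le I(W;Z|X,B),\qquad I(W';E|X,B)=0.\tag{13}$$
For $(x,g)\notin\mathcal G$ we have $I(W;B|E,X=x,G=g)=0$. Hence
$$I(X,W';B|E)=I(X,G,W;B|E)\ge I(X,W;B|E).\tag{14}$$

Apply Proposition 1 with $U=u(X)$, $V=X$, constant $T$, and $W'$ in place of $W$. Condition (3) holds trivially, and by (13) the bound (4) is at least the bound (11). By (10) and (13), $I(X,W';E|U,B)=0$. The right side of (5) therefore equals
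$$I(X,W';B|E,U)=I(X,W';B|E)-I(U;B|E)=I(X,W';B|E).$$
Now use (14). ∎

**Remark 1.** For $Z=(Y_1,Y_2)$, the choice $W=Y_1$ costs nothing in (11) and maximizes (12). The bound (12) becomes
$$H(Y_1,S_1|Y_2,S_2)-H(S_1|Y_1,Y_2,S_2,X),$$
which equals $H(Y_1|Y_2,S_2)$ if $X-E-B$. This recovers Theorems 1 and 2 of [2], in which $V=X$ is optimal.

The next theorem makes no assumption on the echo.

**Theorem 2 (Input-Observing Eavesdropper).** If $X$ is a function of $E$, then $\mathcal R$ is the union over $P_XP_{TW|XZ}$ of the tuples that satisfy (1), (6), and
$$R_2\le I(W;B|X,T)-I(W;E|X,T).\tag{15}$$
It suffices to take $|\mathcal T|,|\mathcal W|\le|\mathcal X||\mathcal Z|+1$.

*Proof.* Since $E$ determines $X$, the right side of (7) is at most $I(W;X,B|T)-I(W;X,E|T)$, which is the right side of (15). For achievability, take $U=X$ and constant $V$ in Proposition 1. Then (4) and (5) become (6) and (15). Condition (3) reads $I(T;Z|X,B)\le I(X;B)$, which follows from (6) because the rates are nonnegative. ∎

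**Remark 2.** Theorem 1 fails if the condition on the echo is removed. Let $Y_1=Y_2=X\in\{0,1\}$, let $S_1,S_2$ be independent fair bits, and let $Z=S_1\oplus S_2$. The channel is degraded in both directions. If $W$ is $Z$ erased with probability $1/2$, then (11) and (12) admit $R_2=1/2$. However, $Z$ is independent of $B$ given $X$, so Theorem 2 forces $R_2=0$.

Next regard $P_{B|XZ}$ and $P_{E|XZ}$ as channels with input alphabet $\{(x,z):P(z|x)>0\}$. Write $B\succeq E$ if the first is less noisy than the second. This means that $I(W;B)\ge I(W;E)$ for every joint law of an auxiliary variable $W$ and an input from this alphabet. Define $E\succeq B$ symmetrically.

**Theorem 3 (Less-Noisy Channels).**

(a) If $B\succeq E$, then $\mathcal R$ is the union over $P_XP_{W|XZ}$ of the tuples that satisfy (1), (11), and
$$R_2\le I(X,W;B)-I(X,W;E).$$

(b) For any channel and echo, $\mathcal R$ contains a tuple with $R_2>0$ if and only if $\max_{P_X}I(X;B)>0$ and $E\succeq B$ fails. Otherwise $\mathcal R$ is the union over $P_X$ of the tuples that satisfy (1), $R_1\le I(X;B)$, and $R_2=0$.

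*Proof.* (a) Add to the right side of (7) the terms
$$I(T;B)-I(T;E)\quad\text{and}\quad I(X;B|T,W)-I(X;E|T,W),$$
both of which are nonnegative. The sum is $I(X,T,W;B)-I(X,T,W;E)$, and renaming $(T,W)$ gives the converse. For achievability, take $V=X$ and constant $U,T$.

(b) Necessity follows from (6) and (7). So does the converse for the last sentence, whose achievability is the result of [1].

For sufficiency, choose a law $Q_{WXZ}$ with $I(W;B)>I(W;E)$. For uniform $P_X$ and small $\lambda>0$, we can write $P_{XZ}=\lambda Q_{XZ}+(1-\lambda)Q'_{XZ}$. Let $T$ label the two components. Let $W$ follow $Q$ on the first component and be constant on the second. Then $I(W;B|T)-I(W;E|T)>0$.

Use this mode with probability $\gamma$. With probability $1-\gamma$, use a capacity-achieving input and constant $T,W$. Let $V$ be constant. Let $U$ reveal the mode and, in the second mode only, the input. As $\gamma\to0$, the left side of (3) and the subtracted term in (4) vanish, while $I(U;B)$ tends to capacity. The right side of (5) is positive for every $\gamma>0$. ∎

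Our last class is a version of the layered erasure model of Tse and Yates [18].

**Definition 3.** A *layered fading channel* has $\mathcal X=\mathcal D^L$ for a digit alphabet $\mathcal D$ that contains $0$. Let $\phi_k$ keep the first $k$ digits and set the others to $0$. For levels $(N_1,N_2)\in\{0,\dots,L\}^2$ with an arbitrary joint law,
$$S_1=S_2=(N_1,N_2),\qquad Y_j=\phi_{N_j}(X),\qquad Z=(Y_1,Y_2).$$

Both receivers know both levels. The transmitter learns them only in part, because a faded digit looks like a transmitted zero. For $1\le k\le L$ put
$$\beta_k=\Pr[N_1\ge k],\qquad \eta_k=\Pr[N_1<k\le N_2],\qquad \pi_k=\Pr[N_2<k\le N_1],$$
and $h_k=H(\phi_k(X)|\phi_{k-1}(X))$. Let $\mathcal L$ be the set of tuples that satisfy (1) and
$$R_1+R_2\le\sum_k\beta_k(u_k+v_k),\qquad R_2\le\sum_k\pi_k(h_k-u_k)\tag{16}$$
for some $P_X$ and some $u_k,v_k\ge0$ with
$$u_k+v_k\le h_k,\qquad \sum_k\eta_kv_k\le\sum_k\beta_ku_k.\tag{17}$$

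**Theorem 4 (Layered Fading).** Every layered fading channel has $\mathcal R\subseteq\mathcal L$. Moreover:

(a) If $\beta_L>0$ and $\eta_k/\beta_k$ is nondecreasing in $k$, then $\mathcal R=\mathcal L$.

(b) For every law of the levels, the tuples of $\mathcal L$ that arise from inputs with independent digits are achievable. In particular, without distortion constraints, the achievable rate pairs are exactly those given by (16) and (17) with $h_k=\log|\mathcal D|$.

Given $\beta_L>0$, the monotonicity in (a) holds if $L=1$. It also holds if $N_1,N_2$ are i.i.d., since then $\eta_k/\beta_k=1-\beta_k$.

*Proof.* In Proposition 3, set
$$u_k=I(U;\phi_k(X)|\phi_{k-1}(X)),\qquad v_k=I(V;\phi_k(X)|\phi_{k-1}(X),U).$$
Then $u_k+v_k\le h_k$. The levels are independent of $(U,V,X)$, so conditioning on them and using the chain rule gives
$$I(U;B)=\sum_k\beta_ku_k,\qquad I(V;B|U)=\sum_k\beta_kv_k,$$
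$$I(V;E|B,U)=\sum_k\eta_kv_k,\qquad I(X,Z;B|E,U)=H(Y_1|E,U)=\sum_k\pi_k(h_k-u_k).$$
This proves $\mathcal R\subseteq\mathcal L$.

(a) Fix $P_X$ and $(u_k,v_k)$ satisfying (17), and put $g_k=h_k-u_k$. We first construct $U$. Take independent random tables $\Xi_1,\dots,\Xi_L$, where the entry $\Xi_k(c)$ has the law of digit $k$ given the prefix $c$. Generate $X$ digit by digit from the tables. Let $U_0$ reveal table $k$ with probability $u_k/h_k$, independently of everything else (with $0/0=0$). A revealed table determines its digit from the prefix. An unrevealed table is independent of the prefix and of the other tables. Hence
$$H(\phi_k(X)|\phi_{k-1}(X),U_0)=g_k.$$

Next take an independent level $\Lambda$ supported on two adjacent values $\{k^*-1,k^*\}$, and let $\theta_k=\Pr[\Lambda\ge k]$. Since $v_k\le g_k$, continuity lets us choose its law so that
$$\sum_k\beta_k\theta_kg_k=\sum_k\beta_kv_k.$$
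Let $\mu=\eta_{k^*}/\beta_{k^*}$. Monotonicity gives $(\theta_kg_k-v_k)(\eta_k-\mu\beta_k)\le0$ for every $k$. Summing over $k$ yields $\sum_k\eta_k\theta_kg_k\le\sum_k\eta_kv_k$.

Apply Proposition 1 with
$$U=(U_0,\Lambda),\qquad V=\phi_\Lambda(X),\qquad T=\phi_\Lambda(Y_2),\qquad W=Y_1.$$
Condition (3) holds because
$$H(T|U,B)=\sum_k\eta_k\theta_kg_k\le\sum_k\beta_ku_k=I(U;B).$$
Since $T=\phi_{N_2}(V)$, both $T$ and $W$ are functions of $(V,B)$. So the right side of (4) is $I(U,V;B)=\sum_k\beta_k(u_k+v_k)$.

The right side of (5) is $H(V,W|U,T,E)-H(V,W|U,T,B)$. For fixed $(\Lambda,N_1,N_2)$, this difference equals
$$\sum_{N_2<k\le\max(\Lambda,N_1)}g_k\;-\sum_{\max(N_1,N_2)<k\le\Lambda}g_k\;=\sum_{N_2<k\le N_1}g_k.$$
Its mean is $\sum_k\pi_kg_k$, as required.

(b) Independently label digit $k$ *public* with probability $u_k/h_k$, *relayed* with probability $v_k/h_k$, and *free* otherwise. Let $U$ consist of the labels and the public digits, and let $V$ consist of the relayed digits. Let $T$ be the digits of $Y_2$ in the relayed positions, and let $W=Y_1$.

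Again $T$ and $W$ are functions of $(U,V,B)$. Independence of the digits gives
$$H(T|U,B)=\sum_k\eta_kv_k,\qquad I(U;B)=\sum_k\beta_ku_k,\qquad I(V;B|U)=\sum_k\beta_kv_k.$$
A free digit contributes $\pi_kh_k$ to (5). A relayed digit contributes $(\Pr[N_2<k]-\Pr[N_1<k,N_2<k])h_k=\pi_kh_k$ as well. This gives (16). For the last claim, the uniform input maximizes all the $h_k$ at once, and increasing $h_k$ only relaxes (16) and (17). ∎

## IV. Exact Regions with a Single Secure Message

Suppose that there is no $M_1$, and write $R$ for the rate of $M_2$.

**Corollary 1.** The secrecy-distortion region for a single secure message is the slice $R_1=0$ of $\mathcal R$. It is therefore known wherever Theorems 1–4 determine $\mathcal R$. For an ordered channel with an ordered echo, it is the union over $P_XP_{W|XZ}$ of the tuples that satisfy (1) and
$$R\le\min\{I(X,W;B|E),\; I(X;B)-I(W;Z|X,B)\}.$$

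*Proof.* A single-message code is a code with $|\mathcal M_1|=1$. Conversely, the encoder of any code can draw $M_1$ from its private randomness. ∎

By Remark 1, this contains Theorems 3 and 4 of [2].

## V. Binary Examples with Multiplicative States

In both examples $X\sim\mathrm{Bern}(p)$, and $H_b$ is the binary entropy function.

### A. A Noisy Echo

The example in [2] has $Y_j=S_jX$ with binary states, where $\Pr[S_1=1]=q$, $\Pr[S_2=1|S_1=1]=\alpha$, and $S_2\le S_1$. It is physically degraded. We replace its perfect feedback by $Z=Y_1\oplus\tilde N$, with independent noise $\tilde N\sim\mathrm{Bern}(\nu)$. Put $\tilde Z=S_1\oplus\tilde N$.

**Lemma 1.** The region $\mathcal R$ is the union over $p$ and $P_{W|\tilde Z}$ of the tuples that satisfy (1) and
$$R_1+R_2\le qH_b(p)-p\,I(W;\tilde Z|S_1),$$
$$R_2\le q(1-\alpha)H_b(p)+p\,I(W;S_1|S_2).$$

*Proof.* Apply Theorem 1 with $I(X;B)=qH_b(p)$ and $I(X;B|E)=q(1-\alpha)H_b(p)$. When $X=0$, the echo is independent of $(B,E)$, so a constant $W$ is optimal there. When $X=1$, the triple $(Z,B,E)$ is equivalent to $(\tilde Z,S_1,S_2)$. ∎

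Take $q=\alpha=1/2$ and the largest sum rate, $R_1+R_2=1/2$. This forces $p=1/2$ and $I(W;\tilde Z|S_1)=0$. If $\nu=0$, then $W=S_1$ gives $R_2=1/2$, because $\frac14+\frac38H_b(\frac13)>\frac12$. If $0<\nu<1$, then both values of $\tilde Z$ are possible given $S_1$. So $W$ must be independent of $\tilde Z$, and the largest $R_2$ is $1/4$. At the full sum rate, arbitrarily little echo noise halves the secrecy rate.

### B. Non-Degraded On-Off Fading

Take Definition 3 with $L=1$ and $\mathcal D=\{0,1\}$, so that $Y_j=N_jX$. Drop the layer index and assume $\beta>0$.

**Lemma 2.** The region $\mathcal R$ is the union over $p$ of the tuples that satisfy (1) and
$$R_1+R_2\le\beta H_b(p),\qquad R_2+\frac{\pi\eta}{\beta(\beta+\eta)}(R_1+R_2)\le\pi H_b(p).$$

*Proof.* Use Theorem 4(a). The second condition in (17) is $u\ge\eta(u+v)/(\beta+\eta)$. It is best to meet it with equality and to take $u+v=(R_1+R_2)/\beta$. ∎

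For independent fair $N_1,N_2$, a single message, and no distortion constraint, the secrecy capacity is $3/14$. The inner bound of [2, Proposition 3] gives
$$\max\min\{H(X|V)/4,\;I(V;X)/2\}=1/6,$$
and the outer bound of [2, Proposition 4] gives $1/4$. Both are strictly loose.

The value $3/14$ agrees with the erasure-channel formula of [9]. The retransmission scheme used there needs the transmitter to learn every erasure at the legitimate receiver. Here it learns nothing about the levels when it sends a zero.

## VI. Proofs for Propositions 1–3

### A. Inner Bound

We use two standard facts about random binning; see [10]. "Distance" means total variation distance.

**Lemma 3.** Let $(\Theta^n,\Psi^n)$ be i.i.d. on finite alphabets. Let $f$ be an independent, uniformly random map from the alphabet of $\Theta^n$ to strings of $nr+O(1)$ bits.

(a) If $r>H(\Theta|\Psi)$, then $\Theta^n$ can be recovered from $(f(\Theta^n),\Psi^n)$ with exponentially small expected error.

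(b) Let $\Phi$ take at most $2^{n\rho}$ values, with $(\Theta^n,\Psi^n,\Phi)$ independent of $f$. If $r+\rho<H(\Theta|\Psi)$, then the expected distance between $P_{f(\Theta^n)\Psi^n\Phi}$ and $\mathrm{Unif}\times P_{\Psi^n\Phi}$ is exponentially small.

*Proof.* Part (a) is the Slepian–Wolf theorem. For (b), put $3\gamma=H(\Theta|\Psi)-r-\rho$. Outside an event of exponentially small probability,
$$P(\Theta^n|\Psi^n)\le2^{-n(H(\Theta|\Psi)-\gamma)}\quad\text{and}\quad P(\Phi|\Psi^n)\ge2^{-n(\rho+\gamma)}.$$
These imply $P(\Theta^n|\Psi^n,\Phi)\le2^{-n(r+\gamma)}$. By the leftover hash lemma, the expected distance is at most the exceptional probability plus $O(2^{-n\gamma/2})$. ∎

**Reductions.** If $R_2=0$, then $R_1\le I(X;B)$, and the tuple is achievable by [1]. So let $R_2>0$. By (4), some input law $P^*$ has $I(X;B)>0$.

Add two modes, each of small probability $\gamma$, and append the mode label to $U$. Both modes use $X\sim P^*$. In one of them $U=X$, in the other $V=X$, and the remaining auxiliary variables are constant. This makes (3) strict and $I(V;B|U)$ positive. All bounds are continuous at $\gamma=0$. Also append an independent fair bit to each of $T$ and $W$, which changes none of the bounds.

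Because $\mathcal R$ is closed, we may therefore assume that (3)–(5) are strict, and that all rates in the following table are positive for small $\epsilon>0$.

**Protocol A (source model).** Draw $(U,V,X,Z,B,E,T,W)^n$ i.i.d. Independent uniformly random maps produce the following strings. A string of rate $r$ has $\lfloor nr\rfloor$ bits.

| Argument | String | Rate |
|---|---|---|
| $U^n$ | $F_U$ | $H(U\mid B)+\epsilon$ |
| $U^n$ | $C_U$ | $I(U;B)-2\epsilon$ |
| $V^n$ | $F_V$ | $H(V\mid U,T,B)+\epsilon$ |
| $V^n$ | $C_V$ | $I(V;T,B\mid U)-2\epsilon$ |
| $T^n$ | $F_T$ | $H(T\mid U,V,X,Z)-\epsilon$ |
| $T^n$ | $J_T$ | $I(T;V,X,Z\mid U,B)+2\epsilon$ |
| $W^n$ | $F_W$ | $H(W\mid U,V,X,Z,T)-\epsilon$ |
| $(V^n,W^n)$ | $J_W$ | $I(W;X,Z\mid U,V,T,B)+2\epsilon$ |
| $(V^n,W^n)$ | $K$ | $R_2$ |

Write $F=(F_U,F_V,F_T,F_W)$, $C=(C_U,C_V)$, and $\Omega=(E^n,F,C_U,J_T)$. By Lemma 3, we can fix the maps so that the following hold up to exponentially small distance or error probability.

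**(A1)** $(F_U,F_V,C)$ is uniform. The two strings from $U^n$ have total rate $H(U)-\epsilon$, and the two from $V^n$ have total rate $H(V|U)-\epsilon$. Apply Lemma 3(b) to each pair, with $\Psi=U$ for the second.

**(A2)** $(F_T,F_W)$ is uniform and independent of $(U,V,X,Z)^n$. Apply Lemma 3(b) to $T$, and then to $W$ with $T$ included in $\Psi$.

**(A3)** $(C,K)$ can be recovered from $(B^n,F,J_T,J_W)$. Decode $U^n,T^n,V^n,W^n$ in this order by Lemma 3(a). By the Markov chain $(T,W)-(U,V,X,Z)-B$, the pair $(F_T,J_T)$ has rate $H(T|U,B)+\epsilon$, and $(F_W,J_W)$ has rate $H(W|U,V,T,B)+\epsilon$. For each fixed $V^n$, the latter pair is a uniformly random function of $W^n$.

**(A4)** $(J_W,K)$ is uniform and independent of $\Omega$. Use Lemma 3(b) with $\Theta=(V,W)$, $\Psi=(U,T,E)$, and $\Phi=(F_V,F_W)$. The variable $\Omega$ is a function of $(\Psi^n,\Phi)$. For small $\epsilon$, strictness in (5) gives
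$$r+\rho=H(V,W|U,T,B)+2\epsilon+R_2<H(V,W|U,T,E).$$

**Protocol B (one channel block).** Let $F$ and $C$ be independent and uniform, with $F$ public. The encoder draws $(U,V,X)^n$ from its Protocol A law given $(F_U,F_V,C)$, and sends $X^n$. After receiving $Z^n$, it draws $(T,W)^n$ from its Protocol A law given $(U,V,X,Z)^n$ and $(F_T,F_W)$. It then computes $J_T,J_W,K$. Conditional laws on null events are chosen arbitrarily.

The joint laws of the two protocols differ only in the two factors that (A1) and (A2) show to be nearly uniform. They are therefore exponentially close. So, for some exponentially small $\xi$, Protocol B satisfies (A3) and (A4) up to $\xi$. By the law of large numbers, the per-letter estimators that define $d_j^*$ have empirical distortion at most $\mathbb E\,d_j^*(X)+\epsilon$ with probability tending to one.

**Chaining.** Run $\ell$ blocks with independent $F_1,\dots,F_\ell$. Draw $C_1$ uniformly and privately. For $1\le k<\ell$, set
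$$C_{k+1}=\Delta_k\oplus\big(J_{T,k},\;J_{W,k},\;K_k\oplus M_{2,k},\;M_{1,k}\big),\tag{18}$$
where the $\Delta_k$ are independent uniform public strings and $M_j=(M_{j,1},\dots,M_{j,\ell-1})$.

Since (3) is strict, for small $\epsilon$ the positions of $J_{T,k}$ lie inside $C_{U,k+1}$. The message $M_{1,k}$ fills the remaining positions. Up to rounding, the two messages have total rate
$$I(U;B)+I(V;T,B|U)-I(T;V,X,Z|U,B)-I(W;X,Z|U,V,T,B)-8\epsilon.$$
By the chain rule, this is the right side of (4) minus $8\epsilon$. After block $\ell$, send $(J_{T,\ell},J_{W,\ell})$ with an ordinary channel code of vanishing maximal error. This takes $O(n)$ uses, with a constant that does not depend on $\ell$.

Because $\Delta_k$ is uniform, $C_{k+1}$ is uniform and independent of $M$ and of the earlier blocks. Hence the blocks are independent copies of Protocol B and are independent of $M$. The strings $\Delta_k$ are functions of the blocks and $M$ through (18).

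**Reliability.** Decode backward. Knowing $(J_{T,k},J_{W,k})$, the receiver finds $(C_k,K_k)$ by (A3). For $k\ge2$, equation (18) then gives the corresponding pair for block $k-1$. Once all blocks are decoded, (18) gives $M$. The error probability is at most $\ell\xi+o(1)$.

**Secrecy.** Give Eve all the public strings, collected in $\Gamma$. Her view can be generated from $(\Omega_1,\dots,\Omega_\ell)$, $(\Delta_1,\dots,\Delta_{\ell-1})$, $J_{W,\ell}$, and independent channel noise.

Split $\Delta_k$ into three parts.

- The part aligned with $J_{T,k}$ is a function of $(\Omega_k,\Omega_{k+1})$.
- The part aligned with $M_{1,k}$ is uniform and independent of the blocks, of $M_2$, and of all other parts, because $M_{1,k}$ appears nowhere else.
- The middle part is $\Delta_k'=C'_{k+1}\oplus(J_{W,k},K_k\oplus M_{2,k})$, where $C'_{k+1}$ is the matching segment of $C_{k+1}$.

It therefore suffices to consider
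$$(M_2,\ \Omega_1,\dots,\Omega_\ell,\ \Delta_1',\dots,\Delta'_{\ell-1},\ J_{W,\ell}).$$
Block 1 enters this tuple only through $\Omega_1$ and through the mask $(J_{W,1},K_1)$ in $\Delta_1'$. By (A4) and the independence of the blocks, replacing $\Delta_1'$ by an independent uniform string changes the law by at most $\xi$.

After this replacement $C_2'$ no longer appears, so the same argument applies to $\Delta_2'$. Continue in this way, and finally replace $J_{W,\ell}$. In the resulting law, $M_2$ is independent of everything else. The total change is at most $\tau=\ell\xi$. By continuity of entropy [17, Lemma 2.7], the information that Eve's observations and $\Gamma$ carry about $M_2$ is $O(\tau\log(|\mathcal M_2|/\tau))$, which tends to zero.

**Removing the public strings.** The variable $\Gamma$ is independent of $M$. Consider the sum of the error probability, the leakage, and the probability of excess distortion in some block, all conditioned on $\Gamma$. Its mean tends to zero, so it tends to zero for some fixed choice of $\Gamma$. Letting $n\to\infty$, then $\ell\to\infty$, and then $\epsilon\to0$ proves Proposition 1. ∎

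### B. Echo-Cost Outer Bound

Take a code that satisfies Definition 1 with $\delta<1/2$. Fano's inequality gives $H(M|B^n)\le H_b(\delta)+\delta H(M)$. Since $I(M;B^n)\le n\log|\mathcal B|$, it follows that $H(M|B^n)\le n\epsilon_\delta$, where $\epsilon_\delta\to0$ as $\delta\to0$, uniformly in $n$. Put
$$A_i=(X_i,Z_i),\qquad T_i=(E^{i-1},B_{i+1}^n).$$

**Bound on $R_2$.** Reliability and secrecy give
$$H(M_2)\le I(M_2;B^n)-I(M_2;E^n)+n\epsilon_\delta+\delta.$$
Telescoping the quantities $I(M_2;E^{i-1},B_i^n)$ yields
$$I(M_2;B^n)-I(M_2;E^n)=\sum_i\big[I(M_2;B_i|T_i)-I(M_2;E_i|T_i)\big].\tag{19}$$

**Bound on $R_1+R_2$.** We show that any dependence of future outputs on the present echo is paid for in message rate. We have
$$
\begin{aligned}
I(M_2,T_i;Z_i|X_i,B_i)
&\le I(M,A^{i-1},B^{i-1},E^{i-1},B_{i+1}^n;Z_i|X_i,B_i)\\
&\overset{(a)}=I(B_{i+1}^n;Z_i|M,A^{i-1},B^i,E^{i-1},X_i)\\
&\overset{(b)}=I(B_{i+1}^n;Z_i|M,A^{i-1},B^i,X_i)\\
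&\le I(B_{i+1}^n;A_i|M,A^{i-1},B^i)\\
&=\sum_{t>i}I(B_t;A_i|M,A^{i-1},B^{t-1}).
\end{aligned}
$$
Step (a) holds because, given $X_i$, the pair $(Z_i,B_i)$ is independent of $M$ and the past. Step (b) holds because, by (2), $E^{i-1}$ is independent of $(M,A_i^n,B_i^n)$ given $(A^{i-1},B^{i-1})$.

Sum over $i$ and exchange the two sums. The right side becomes $\sum_tI(B_t;A^{t-1}|M,B^{t-1})$. Adding $I(M;B^n)=\sum_tI(M;B_t|B^{t-1})$ gives
$$I(M;B^n)+\sum_iI(M_2,T_i;Z_i|X_i,B_i)\le\sum_tI(M,A^{t-1};B_t|B^{t-1})\le\sum_tI(X_t;B_t).\tag{20}$$

**Distortion bounds.** By (2), the law of $S_{j,i}$ given $(X^n,Z^n)$ is $P(\cdot|X_i,Z_i)$. Every estimator therefore has expected distortion at least $\mathbb E\,d_j^*(X_i)$ at time $i$.

**Single-letter form.** Let $Q$ be an independent uniform time index. Put $T=(T_Q,Q)$, $W=M_2$, and $(X,Z,B,E)=(X_Q,Z_Q,B_Q,E_Q)$. By (2), $(T,W)-(X,Z)-(B,E)$ is a Markov chain. Since $Q-X-(Z,B)$, we also have $I(Q;Z|X,B)=0$ and $I(X;B|Q)\le I(X;B)$. So (19), (20), and the distortion bounds give (7), (6), and (1), up to terms that vanish with $\delta$.

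**Cardinality bounds.** Apply the support lemma to the laws $P_{WXZ|T=t}$, preserving $P_{XZ}$, $H(Z|X,B,T,W)$, and the right side of (7). Then, for each $t$, apply it to the laws $P_{XZ|W=w,T=t}$, preserving $P_{XZ|T=t}$, $H(Z|X,B,W,T=t)$, and $H(B|W,T=t)-H(E|W,T=t)$. Each step preserves at most $|\mathcal X||\mathcal Z|+1$ continuous functions. The admissible laws now form a compact set, so we may let $\delta\to0$ along a convergent subsequence. This proves Proposition 2. ∎

### C. Balance Outer Bound

Keep the notation of Section VI-B, and put $U_i=(B^{i-1},E^{i-1})$.

**Bound on $R_1+R_2$ and the balance condition.** We have
$$\sum_iI(M;B_i,E_i|U_i)=I(M;B^n,E^n)\le H(M)\le I(M;B^n)+n\epsilon_\delta\le\sum_iI(U_i,M;B_i)+n\epsilon_\delta.\tag{21}$$

**Bound on $R_2$.** We have
$$
\begin{aligned}
H(M_2)-n\epsilon_\delta-\delta&\le I(M,A^n;B^n|E^n)\\
&\overset{(a)}=H(B^n|E^n)-\sum_iH(B_i|E_i,A_i)\\
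&\le\sum_i\big[H(B_i|E_i,U_i)-H(B_i|E_i,A_i)\big]\\
&\overset{(b)}=\sum_iI(A_i;B_i|E_i,U_i),
\end{aligned}
$$
where (a) and (b) follow from (2).

**Single-letter form.** Put $U=(U_Q,Q)$ and $V=M$, so that $(U,V)-X-(B,E,Z)$. Up to vanishing terms, the bounds above give (8) and $I(V;B,E|U)\le I(U,V;B)$. The last inequality is equivalent to (9). The distortion bounds are unchanged.

**Cardinality bounds.** Reduce $U$ with the support lemma, preserving $P_X$, $H(B|U,V)$, $I(V;B,E|U)$, and $H(B|E,U)$. For each $u$, reduce $V$, preserving $P_{X|U=u}$, $H(B|V,U=u)$, and $H(B,E|V,U=u)$. Compactness again lets $\delta\to0$, which proves Proposition 3. ∎
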